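\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}
\title{How Large Can a Well-Conditioned System of\\ Linear Inequalities Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
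\maketitle

\begin{abstract}
This paper studies what a bound on the condition number $\Lambda(A)$ of Goff and Mbakop (2025) implies about the size of a system $A\eta\ge b$. Call the system irreducible if no linear change of variables splits it into subsystems with disjoint unknowns. We prove that every irreducible system with $p$ nonzero rows has $\|A\|^2\Lambda(A)\ge p/2$. Equivalently, its Dikin--Stewart--Todd condition number is at least $\sqrt{p/2}$. The value $\sqrt p$ is attained at every rank below $p$. For rows of length at most one, we also show that an irreducible system has rank less than $4\Lambda(A)$, and that any system of rank $r$ has at most $r\sqrt{\pi\Lambda(A)/2}$ pairwise nonparallel rows. Both bounds are sharp up to small constant factors. Thus a system with bounded rows and bounded $\Lambda(A)$ splits into blocks with boundedly many unknowns and nonredundant inequalities, however large it is.
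\end{abstract}

\section{Introduction}

Inference in partially identified models often comes down to deciding whether a system
\begin{equation}\label{eq:system}
A\eta\ge b,\qquad A\in\R^{p\times d},\quad b\in\R^p,
\end{equation}
has a solution when some of its coefficients are estimated. Typically a few rows come from the data, while many others encode known bounds and shape restrictions.

\citet{GM} (GM) propose a test for this problem. When $A$ is estimated, they prove uniform validity in a regime where the number of known rows may grow without restriction, and they note that the number of columns may grow as well. One of their assumptions is a uniform bound on
\begin{equation}\label{eq:Lambda}
\Lambda(A)=\max\bigl\{1/\lambda_{\min}(A_FA_F^\top)\ \big|\ \text{the rows in $F$ form a basis of the row space}\bigr\},
\end{equation}
which controls the error bound of \citet{Hoffman}. Any single matrix satisfies such a bound. We ask whether a growing sequence of matrices can. \emph{How large can a system be if $\Lambda(A)$ stays bounded?}

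Two trivial constructions must be set aside. Multiplying $A$ by a large constant makes $\Lambda(A)$ small, so the scale has to be fixed. Placing unrelated systems side by side does not increase the largest of their values of $\Lambda$, so the question is really about \emph{irreducible} systems, which have no zero rows and cannot be split by a change of variables.

Our main result is that there is no other way to be both large and well conditioned. Every irreducible matrix with $p$ rows satisfies
\begin{equation}\label{eq:main}
\|A\|^2\Lambda(A)\ \ge\ \bar\chi(A)^2\ \ge\ p/2 .
\end{equation}
Here $\bar\chi(A)^2$ is the value that $\Lambda$ takes once the columns are orthonormalized. The quantity $\bar\chi$ is the condition number of \citet{Dikin}, \citet{Stewart} and \citet{Todd}, which governs the interior point method of \citet{VY}. The bound does not involve the rank, and it survives every rescaling of the rows and every reparametrization. At every rank below $p$ there is an irreducible matrix with $\bar\chi^2=p$ \citep{Nesterenko}, so \eqref{eq:main} determines the best possible conditioning within a factor of two.

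We prove two more bounds for matrices whose rows have length at most $R$. An irreducible matrix has rank $r<4R^2\Lambda(A)$. Any matrix has at most $\sqrt{\pi/2}\,rR\sqrt{\Lambda(A)}$ pairwise nonparallel rows. For large $r$, the constants cannot be improved by more than factors of $2$ and $1.13$, respectively.

Earlier bounds on the size of well-conditioned matrices depend on the rank. \citet{DEPRS} and \citet{KL} bound the number of nonparallel rows in terms of the rank and the circuit imbalance, and \citet{PGTM} treat integer matrices with bounded subdeterminants. The only rank-free estimate we know how to extract from the literature is $\bar\chi^2\ge\sqrt{2p}$ for $p\ge2$, which follows from a theorem of \citet{LO} on connected matroids. Inequality \eqref{eq:main} replaces $\sqrt p$ by the correct order $p$. Section \ref{sec:comparison} gives the details.

To prove \eqref{eq:main} we construct a random vector that is large on every row, on average, but small on the rows of a random basis. The rows are added in groups, as in the ear decompositions of \citet{Whitney}. The main step is to show that a greedy choice of the next group preserves a second-moment inequality, whatever the real coefficients are.

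For testing, the results show that GM's growth regime for an estimated $A$ is narrower than it appears. If the rows have bounded length and $\Lambda(A)$ is bounded, then boundedly many estimated rows interact with only boundedly many unknowns and nonredundant known rows. If $d$ is bounded too, their test is numerically identical to a test on a system of bounded size. This does not contradict their theorems, and it has no bearing on their results for a known $A$. Remark \ref{rem:escape} describes two ways around the restriction.

Section \ref{sec:examples} gives two examples, and Section \ref{sec:defs} defines the objects we study. Section \ref{sec:results} states the size bounds, and Section \ref{sec:applications} applies them. The proofs are in the appendix.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $[p]=\{1,\dots,p\}$, $e_j$ for the coordinate vectors, and $\one$ for a vector of ones. The rows of $A$ are $a_1,\dots,a_p$, and $A$ is always nonzero. For $U\subseteq[p]$, the matrix $A_U$ consists of the rows in $U$, and $S_U$ is their span. The row space is $S=S_{[p]}$ and the rank is $r=\dim S$. A \emph{basis} is a set $F\subseteq[p]$ whose rows form a basis of $S$. The number of distinct lines spanned by the nonzero rows is $n(A)$. We write $X\succeq Y$ if $X-Y$ is positive semidefinite.

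\section{Motivating examples}\label{sec:examples}

Both examples vary GM's first application, which builds on \citet{MST}. The unknown is a marginal treatment response curve $m:[0,1]\to[0,1]$. A binary instrument supplies two estimated equalities. A known equality states the hypothesized value of the average treatment effect $\int_0^1m(u)\,du$.

\begin{example}[Many known rows]\label{ex:grid}
Let $m(u)=\eta_1+\eta_2u+\eta_3u^2$, and impose $0\le m(u)\le1$ at $G$ grid points. This gives $2G$ known rows $\pm(1,u,u^2)$. Refining the grid changes neither $d$ nor the number of estimated rows.
\end{example}

\begin{example}[Many unknowns]\label{ex:sieve}
Let $m$ equal $\eta_j$ on the $j$th of $d\ge2$ intervals of equal length. The bounds on $m$ give the known rows $\pm e_j$, and the hypothesis gives the known rows $\pm\one/d$. The number of estimated rows does not depend on $d$.
\end{example}

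The researcher is free to rescale the rows and to choose another basis for $m$. It is natural to hope that some choice keeps the system well conditioned as $G$ or $d$ grows.

\section{Condition numbers and irreducible systems}\label{sec:defs}

The number $\Lambda(A)$ in \eqref{eq:Lambda} is the least constant such that
\begin{equation}\label{eq:Lvar}
\|x\|^2\le\Lambda(A)\,\|A_Fx\|^2\qquad\text{for all $x\in S$ and all bases $F$.}
\end{equation}
Every independent set of rows extends to a basis. By eigenvalue interlacing, the maximum in \eqref{eq:Lambda} may therefore be taken over all nonempty independent sets. In particular, deleting rows cannot increase $\Lambda$.

\begin{definition}
The Dikin--Stewart--Todd condition number $\bar\chi(A)$ is the least constant such that
\begin{equation}\label{eq:chivar}
\|Ax\|\le\bar\chi(A)\,\|A_Fx\|\qquad\text{for all $x\in S$ and all bases $F$.}
\end{equation}
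\end{definition}

The number $\bar\chi(A)$ depends only on the column space of $A$. By \eqref{eq:Lvar}, $\bar\chi(A)^2\le\|A\|^2\Lambda(A)$, with equality if the columns are orthonormal. So $\bar\chi(A)^2$ is the smallest value of $\|A\|^2\Lambda(A)$ that a change of variables can achieve.

\begin{definition}
A \emph{splitting} of $A$ is a partition of $[p]$ into nonempty sets $U,V$ with $S_U\cap S_V=\{0\}$. The matrix is \emph{irreducible} if it has no zero row and no splitting.
\end{definition}

In matroid terms, the rows of an irreducible matrix form a connected matroid. Irreducibility is unaffected by rescaling rows or by an invertible change of variables. By repeated splitting, the nonzero rows of any matrix are partitioned into irreducible \emph{blocks} whose spans form a direct sum. In suitable coordinates, different blocks involve disjoint sets of unknowns.

\begin{remark}\label{rem:irr}
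A minimal dependent set of rows lies on one side of every splitting. Indeed, the two parts of a linear dependence have opposite sums, which lie in $S_U\cap S_V=\{0\}$. Consequently, a matrix without zero rows is irreducible if it contains $e_1,\dots,e_d$ and one further row with no zero entry. Those $d+1$ rows are minimally dependent and span $\R^d$.
\end{remark}

\section{Bounds on the size of the system}\label{sec:results}

We treat in turn the number of rows, the rank, and the number of directions. The theorems are proved in Appendix \ref{app:thms}.

\subsection{The number of inequalities}

Our main result counts all rows, including parallel ones, and needs no normalization.

\begin{theorem}\label{thm:rows}
If $A$ is irreducible and has $p$ rows, then
\[
\|A\|^2\Lambda(A)\ \ge\ \bar\chi(A)^2\ \ge\ p/2 .
\]
For all $1\le r<p$, there is an irreducible matrix with $p$ rows and rank $r$ such that $\bar\chi(A)^2=p$.
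\end{theorem}

\begin{remark}
Equivalently, every irreducible $p\times r$ matrix with orthonormal columns has a \emph{nonsingular} $r\times r$ submatrix whose least singular value is at most $\sqrt{2/p}$. The conjecture of \citet{GTZ} is about the opposite extreme: it asserts that the best submatrix has least singular value at least $1/\sqrt p$. In studying it, \citet{Nesterenko} constructed matrices from weighted series-parallel graphs in which every nonsingular $r\times r$ submatrix has least singular value exactly $1/\sqrt p$. The second assertion of the theorem is thus due to him; we verify a simple case of his construction for completeness. The first assertion shows that these matrices are nearly extremal for the worst submatrix among all irreducible matrices.
\end{remark}

\begin{remark}
\citet{DHNV} work with $\bar\chi^*(A)$, the infimum of $\bar\chi(DA)$ over positive diagonal matrices $D$. Since $DA$ is irreducible whenever $A$ is, Theorem \ref{thm:rows} gives $\bar\chi^*(A)\ge\sqrt{p/2}$ for irreducible $A$.
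\end{remark}

\subsection{The number of unknowns and of directions}

The norm $\|A\|$ can grow with $p$ even when all rows have unit length, so Theorem \ref{thm:rows} does not by itself force $\Lambda(A)$ to grow. The next two theorems do.

\begin{theorem}\label{thm:rank}
If $A$ is irreducible, has rank $r$, and has rows of length at most $R$, then
\[
R^2\Lambda(A)\ \ge\ \frac{r^2}{4r-2}\ >\ \frac r4 .
\]
There are irreducible matrices with unit rows and rank $r$ for which $\Lambda(A)\le r/2+O(\sqrt r)$.
\end{theorem}

\begin{theorem}\label{thm:dir}
If $A$ has rank $r$ and rows of length at most $R$, then
\[
n(A)\ \le\ \sqrt{\pi/2}\;r\,R\sqrt{\Lambda(A)} .
\]
There are irreducible matrices with unit rows for which $n(A)/(r\sqrt{\Lambda(A)})\to\pi/\sqrt8$ as $r\to\infty$.
\end{theorem}

The two constants in Theorem \ref{thm:dir} are about $1.25$ and $1.11$. Its proof compares the surface area of a cone with its volume. This idea comes from the work of \citet{BDEHN} on diameters of polyhedra; see also \citet{DH}.

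\subsection{Comparison to earlier bounds}\label{sec:comparison}

The circuit imbalance $\kappa$ is the largest absolute ratio of two nonzero coefficients in a minimal linear dependence among the rows. It satisfies $\kappa\le R\sqrt{\Lambda(A)}$. \citet{DEPRS} prove $n(A)\le\pi r^4\kappa$ for $r\ge4$, and \citet{KL} refine their approach. Neither Theorem \ref{thm:rows} nor Theorem \ref{thm:rank} has an analogue for $\kappa$, because the oriented incidence matrix of a complete graph is irreducible and has $\kappa=1$. The same matrix shows that any bound $n(A)\le f(r)\kappa$ needs $f(r)\ge r(r+1)/2$. So this route also cannot give the linear dependence on $r$ in Theorem \ref{thm:dir}.

The closest precedent for Theorem \ref{thm:rows} is combinatorial. Let $c$ be the largest size of a minimal dependent set of rows, and let $c^*$ be the largest size of a minimal nonempty support of a vector $Ax$. \citet{LO} prove that $p\le cc^*/2$ for every connected matroid with $p\ge2$. Normalizing the dependence, or the vector $Ax$, at its smallest nonzero entry shows that $c,c^*\le\bar\chi^2$. This gives $\bar\chi^2\ge\sqrt{2p}$. The square root arises because $c$ and $c^*$ are charged to $\bar\chi^2$ separately. Our construction makes the two effects multiply within one basis. Along the way it yields a Euclidean version of a second inequality of Lemos and Oxley (Remark \ref{rem:LO}).

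\section{Applications}\label{sec:applications}

\subsection{Application 1: testing solvability with an estimated matrix}

Call a row of \eqref{eq:system} \emph{known} if both $a_i$ and $b_i$ are known, and \emph{estimated} otherwise. Let $p^u\ge1$ be the number of estimated rows. GM's statistic is
\[
\hat T=\max\{\hat b^\top\lambda\mid\lambda\ge0,\ \hat A^\top\lambda=0,\ \one^\top\hat\Omega\lambda\le1\}.
\]
Their critical value is a bootstrap quantile of $\max_{\lambda\in\hat\Delta}\langle\zeta_b^*-\zeta_A^*\hat\eta,\lambda\rangle$. For tuning parameters $\epsilon_1,\epsilon_2,\epsilon_3$, the vector $\hat\eta$ is the shortest solution of $\hat b-\hat A\eta\le(\hat T+\epsilon_3)\hat\Omega\one$, and
\[
\hat\Delta=\{\lambda\ge0\mid\|\hat A^\top\lambda\|_\infty\le\epsilon_1,\ \one^\top\hat\Omega\lambda\le1,\ \hat b^\top\lambda\ge\hat T-\epsilon_2\}.
\]
The diagonal matrix $\hat\Omega$ and the bootstrap errors $\zeta^*_A,\zeta^*_b$ vanish on the known rows.

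\begin{assumption}\label{ass}
The rows of $A$ have length at most $R$, and $R^2\Lambda(A)\le\ell$. The known rows alone form a solvable system.
\end{assumption}

The bound on $\Lambda(A)$ is GM's. The bound on the row lengths is our addition.

\begin{corollary}\label{cor}
Under Assumption \ref{ass}, the following hold for all $p$ and $d$.
\begin{enumerate}[i)]
\item Each block of $A$ has rank less than $4\ell$ and fewer than $\sqrt{8\pi}\,\ell^{3/2}$ pairwise nonparallel rows.
\item There is a subsystem of rank less than $4p^u\ell$, consisting of the estimated rows and at most $11p^u\ell^{3/2}$ known rows, that is solvable if and only if \eqref{eq:system} is. The same subsystem works for all values of $b$ on the estimated rows.
\item All but at most $d\sqrt{2\pi\ell}$ known rows can be deleted, before seeing the data, without changing GM's statistic or critical value.
\end{enumerate}
\end{corollary}

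\begin{remark}\label{rem:escape}
There are two ways to avoid these conclusions. The first is to let the known rows become arbitrarily long, which GM do not rule out and which leaves their test unchanged. For instance, take one estimated row $(0,1)$ and known rows $M(1,u)$ for finitely many $u\in[0,1]$. Then $\Lambda(A)\le3$ once $M$ is large enough. By Theorem \ref{thm:dir}, $M$ must grow at least in proportion to the number of rows.

The second is to bound the sharp Hoffman constant instead, as GM point out is possible. By \citet{PVZ}, it is the maximum $H(A)$ of $\|v\|/\|A_F^\top v\|$ over independent sets $F$ and nonzero $v\ge0$. In the example with $M=1$, every row has inner product at least one with $(1,1)$, so $H(A)\le\sqrt2$. However, if $-a_i$ is a row whenever $a_i$ is, the sign restriction on $v$ has no effect and $H(A)^2=\Lambda(A)$. For systems made of equalities and two-sided bounds, our results therefore apply to $H(A)$ as well.
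\end{remark}

\subsection{Application 2: marginal treatment response curves}

In Example \ref{ex:grid}, $r\le3$ and $n(A)\ge G$, so Theorem \ref{thm:dir} gives $R^2\Lambda(A)\ge2G^2/(9\pi)$. In Example \ref{ex:sieve}, the nonzero rows form an irreducible matrix by Remark \ref{rem:irr}. Theorems \ref{thm:rows} and \ref{thm:rank} then give $\bar\chi(A)^2>d$ and $R^2\Lambda(A)>d/4$. These bounds hold for every data-generating process, every scaling of the rows, and every basis for $m$. So no reformulation of this kind keeps $R^2\Lambda(A)$ bounded as either model is refined.

\section{Conclusion}

With rows of bounded length, a bound on $\Lambda(A)$ forces a system to split into blocks of bounded rank with boundedly many directions. A theory for large irreducible systems with such rows must therefore let $\Lambda(A)$ grow, or rest on other conditions, as \citet{BPSSTT} and \citet{BM} do. Two gaps remain in our bounds. We do not know whether $p/2$ in Theorem \ref{thm:rows} can be raised to $p$, which would make the series-parallel matrices exactly optimal. We also do not know the right exponent in Corollary \ref{cor}(i). It is at most $3/2$, and the example in the proof of Theorem \ref{thm:dir} shows that it is at least $1$.

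\appendix

\section{Proofs of Theorems \ref{thm:rows}, \ref{thm:rank}, \ref{thm:dir} and Corollary \ref{cor}}\label{app:thms}

The first two proofs use Proposition \ref{prop:key}, which is stated and proved in Appendix \ref{app:support}. When $p=1$ we have $\bar\chi(A)=1$ and $R^2\Lambda(A)\ge1$, so both lower bounds hold. We therefore take $p\ge2$ in those two proofs.

\begin{proof}[Proof of Theorem \ref{thm:rows}]
\underline{Step 1} (lower bound). Apply \eqref{eq:chivar} to the random pairs $(x^\nu,F^\nu)$ of Proposition \ref{prop:key}. Parts (a) and (b) give
\[
p\le\sum_{\nu=0,1}\E\|Ax^\nu\|^2\le\bar\chi(A)^2\sum_{\nu=0,1}\E\|A_{F^\nu}x^\nu\|^2\le2\bar\chi(A)^2 .
\]

\underline{Step 2} (example). Let $q=p-r$ and $s=(p-1)/(rq)$. Take as rows $e_1,\dots,e_r$ and $q$ copies of $\sqrt s\,\one$. This matrix is irreducible by Remark \ref{rem:irr}. With $\sigma=\one^\top x$,
\[
\|Ax\|^2=\|x\|^2+qs\sigma^2\le(1+qsr)\|x\|^2=p\|x\|^2,
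\]
with equality at $x=\one$. So the basis $e_1,\dots,e_r$ gives the ratio $p$. Up to symmetry, the only other basis $F$ consists of $\sqrt s\,\one,e_2,\dots,e_r$. By Cauchy--Schwarz,
\[
x_1^2=\Bigl(\sigma-\sum_{j>1}x_j\Bigr)^2\le\Bigl(\frac1{rs}+\frac{r-1}{p-1}\Bigr)\Bigl(rs\sigma^2+(p-1)\sum_{j>1}x_j^2\Bigr),
\]
and the first factor equals one. Adding $qs\sigma^2+\sum_{j>1}x_j^2$ to both sides gives $\|Ax\|^2\le p\|A_Fx\|^2$. Hence $\bar\chi(A)^2=p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
\underline{Step 1} (lower bound). By \eqref{eq:Lvar} and parts (a) and (c) of Proposition \ref{prop:key},
\[
\frac{r^2}{(2r-1)R^2}\le\sum_{\nu=0,1}\E\|x^\nu\|^2\le2\Lambda(A).
\]

\underline{Step 2} (example). Let $r\ge2$, $\alpha^2=1/(2\sqrt r)$ and $\beta^2=1-\alpha^2$, with $\alpha,\beta>0$. Take the unit rows $e_1$ and $\alpha e_1\pm\beta e_j$ for $2\le j\le r$. Each pair forms a minimal dependent set with $e_1$, so the matrix is irreducible by Remark \ref{rem:irr}.

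A basis $F$ contains at least one row from each pair, and it contains either $e_1$ or both rows of some pair. Suppose $\|A_Fx\|\le1$. In either case $x_1^2\le1/(2\alpha^2)=\sqrt r$. Using one row from each pair,
\[
\beta\|(x_2,\dots,x_r)\|\le1+\alpha|x_1|\sqrt{r-1}\le1+\sqrt{r/2}.
\]
Thus $\Lambda(A)\le\sqrt r+(1+\sqrt{r/2})^2/\beta^2=r/2+O(\sqrt r)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dir}]
Discard zero rows and identify $S$ with $\R^r$. The $n=n(A)$ hyperplanes $a_i^\perp$ cut $\R^r$ into finitely many nonempty open cones of the form
\[
C=\{x\mid s_i\langle a_i,x\rangle>0\text{ for all }i\},\qquad s\in\{-1,1\}^p .
\]

\underline{Step 1} (a point deep inside each cone). Let $z_C$ be the shortest vector such that $s_i\langle a_i,z_C\rangle\ge1$ for all $i$. Such vectors exist because $C$ is a nonempty cone. By the first-order conditions, $z_C$ lies in the span of the active rows. Let $I$ be a maximal independent set of active rows. Then $z_C\in S_I$ and $A_Iz_C=s_I$, so
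\[
\|z_C\|^2=s_I^\top(A_IA_I^\top)^{-1}s_I\le r\Lambda(A).
\]

\underline{Step 2} (surface area). Let $\phi$ be the standard normal density on $\R^r$. The inward unit normal on each facet of $C$ is some $s_ia_i/\|a_i\|$, and its inner product with $z_C$ is at least $1/R$. The divergence theorem for the field $\phi(x)z_C$ gives
\[
\frac1R\int_{\partial C}\phi\ \le\ \int_C\langle z_C,x\rangle\phi(x)\,dx\ \le\ \sqrt{r\Lambda(A)}\int_C\|x\|\phi(x)\,dx .
\]
Now sum over $C$. Up to null sets, the boundaries cover each hyperplane twice, and $\phi$ integrates to $(2\pi)^{-1/2}$ over a hyperplane through the origin. Also $\int\|x\|\phi(x)\,dx\le\sqrt r$. Hence $2n/(R\sqrt{2\pi})\le r\sqrt{\Lambda(A)}$, as claimed.

\underline{Step 3} (example). Take the $r(r+1)/2$ rows $(e_i-e_j)/\sqrt2$ with $1\le i<j\le r+1$, one for each edge of a complete graph. For $r\ge2$ any two edges lie on a common cycle, so the matrix is irreducible. The bases are the spanning trees, and $2A_F^\top A_F$ is the Laplacian of the tree. By \citet{Fiedler}, the least positive Laplacian eigenvalue of a connected graph on $r+1$ vertices is at least $2(1-\cos\frac{\pi}{r+1})$, with equality for a path. So $\Lambda(A)=(1-\cos\frac\pi{r+1})^{-1}\sim2r^2/\pi^2$. This gives the stated limit, and also $n(A)\sim\pi^2\Lambda(A)/4$.
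\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Deleting rows cannot increase $\Lambda$. Part (i) therefore follows by applying Theorems \ref{thm:rank} and \ref{thm:dir} to each block.

For the other parts, first prune the known rows. Delete those with $a_j=0$; they have $b_j\le0$ because the known rows are solvable. Among known rows that are positive multiples of one another, keep only a most restrictive one. At most two known rows remain on each line, and the solution set is unchanged.

For (ii), note that the system is solvable if and only if each block is solvable and each zero row is satisfied. Blocks without an estimated row are solvable by assumption and can be dropped. At most $p^u$ blocks remain. By (i), each has rank less than $4\ell$ and at most $2\sqrt{8\pi}\,\ell^{3/2}\le11\ell^{3/2}$ known rows.

For (iii), Theorem \ref{thm:dir} shows that at most $2n(A)\le d\sqrt{2\pi\ell}$ known rows survive pruning. Suppose row $j$ was deleted in favor of row $i$, so that $a_j=ta_i$ and $b_j\le tb_i$ with $t>0$. Replace $(\lambda_i,\lambda_j)$ by $(\lambda_i+t\lambda_j,0)$. If $a_j=0$, just set $\lambda_j=0$. This does not change $\hat A^\top\lambda$, $\hat\Omega\lambda$ or the estimated coordinates of $\lambda$, and it does not decrease $\hat b^\top\lambda$. So pruning changes neither $\hat T$ nor the projection of $\hat\Delta$ on the estimated coordinates. It does not change $\hat\eta$ either, because the program defining $\hat\eta$ imposes the known rows exactly.
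\end{proof}

\section{Supporting propositions and lemmas}\label{app:support}

Throughout this appendix, $A$ is irreducible and $p\ge2$. All random variables take finitely many values.

For a nonempty $U\subseteq[p]$, let
\[
N_U=\{y\in\R^p\mid\supp(y)\cap U=\emptyset,\ A^\top y\in S_U\}.
\]
An \emph{ear} of $U$ is a nonzero vector in $N_U$ whose support is minimal under inclusion. It is \emph{attached} if $A^\top y\ne0$. When $A$ is the oriented incidence matrix of a graph and $U$ is a connected subgraph, an attached ear is a path outside $U$ that meets $U$ only in its two distinct endpoints.

\begin{lemma}\label{lem:ears}
Let $U$ be a nonempty proper subset of $[p]$, and let $y$ be an ear of $U$ with support $P$.
\begin{enumerate}[i)]
\item Every vector of $N_U$ supported in $P$ is a multiple of $y$. In particular, there are finitely many ears up to scaling.
\item For each $j\in P$, the rows in $P\setminus\{j\}$ are independent and $S_{U\cup P}=S_U\oplus S_{P\setminus\{j\}}$.
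\end{enumerate}
Moreover, every nonempty proper subset $U$ has an attached ear.
\end{lemma}

\begin{proof}
If a vector in (i) were not a multiple of $y$, subtracting a suitable multiple of $y$ would give a nonzero vector of $N_U$ with smaller support. By minimality, no nontrivial combination of the rows in $P\setminus\{j\}$ lies in $S_U$. Since $y_j\ne0$, the row $a_j$ lies in $S_U+S_{P\setminus\{j\}}$. This proves (ii).

The support of any nonzero vector of $N_U$ contains the support of an ear, and subtracting a multiple of that ear makes it smaller. So the ears span $N_U$. By irreducibility, $S_U\cap S_{[p]\setminus U}\neq\{0\}$, which means that $A^\top$ does not vanish on $N_U$. Hence it does not vanish on some ear.
\end{proof}

Let $y$ be an ear of $U$ with support $P$, and let $\xi$ be a linear functional on $S_U$. By Lemma \ref{lem:ears}(ii), for each $j\in P$ there is a unique extension $\mathcal E_j\xi$ of $\xi$ to $S_{U\cup P}$ that vanishes on the rows in $P\setminus\{j\}$. The map $\mathcal E_j$ is linear, and
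\begin{equation}\label{eq:jump}
(\mathcal E_j\xi)(a_j)=\xi(A^\top y)/y_j .
\end{equation}
For $\rho>0$, call a random linear functional $\xi$ on $S_U$ \emph{$\rho$-admissible for $U$} if
\begin{equation}\label{eq:adm}
\|z\|^2\le\rho\,\E\bigl[\xi(A^\top z)^2\bigr]\qquad\text{for every attached ear $z$ of $U$.}
\end{equation}
The next lemma is the heart of the argument. It shows that admissibility is preserved when we extend along an ear for which \eqref{eq:adm} is tight.

\begin{lemma}\label{lem:greedy}
Let $\xi$ be $\rho$-admissible for $U$, and let $y$ be an attached ear, with support $P$, for which \eqref{eq:adm} holds with equality. Let $J$ be independent of $\xi$, with $\Pr(J=j)=\pi_j:=y_j^2/\|y\|^2$. Then $\xi'=\mathcal E_J\xi$ satisfies:
\begin{enumerate}[i)]
\item for $i,k\in P$, $\E[\xi'(a_i)\xi'(a_k)]$ equals $1/\rho$ if $i=k$ and zero otherwise;
\item $\xi'$ is $\rho$-admissible for $U\cup P$.
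\end{enumerate}
\end{lemma}

\begin{proof}
Write $v=A^\top y$, so that $v\ne0$ and $\rho\,\E[\xi(v)^2]=\|y\|^2$. The functional $\xi'$ is nonzero on at most one row in $P$. By \eqref{eq:jump}, $\E[\xi'(a_i)^2]=\pi_i\E[\xi(v)^2]/y_i^2=1/\rho$. This proves (i).

For (ii), let $z$ be an attached ear of $U\cup P$. By Lemma \ref{lem:ears}(ii), for each $j\in P$ there is a unique vector $c^j$ supported in $P\setminus\{j\}$ such that
\[
w_j:=A^\top(z+c^j)\in S_U .
\]
Since $\mathcal E_j\xi$ vanishes on $A^\top c^j$, we have
\begin{equation}\label{eq:avg}
\E\bigl[\xi'(A^\top z)^2\bigr]=\sum_{j\in P}\pi_j\,\E\bigl[\xi(w_j)^2\bigr].
\end{equation}

We claim that $z+c^j$ is an ear of $U$. Let $u\in N_U$ be supported in $\supp(z)\cup(P\setminus\{j\})$. The part of $u$ outside $P$ lies in $N_{U\cup P}$, so it equals $tz$ for some $t$, by Lemma \ref{lem:ears}(i). Then $u-t(z+c^j)$ lies in $N_U$ and is supported in $P\setminus\{j\}$, so it is zero. This proves the claim. The supports of $z$ and $c^j$ are disjoint, so admissibility of $\xi$ gives
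\begin{equation}\label{eq:old}
\|z\|^2+\|c^j\|^2\le\rho\,\E\bigl[\xi(w_j)^2\bigr]\qquad\text{whenever }w_j\ne0 .
\end{equation}
If every $w_j$ is nonzero, then \eqref{eq:avg} and \eqref{eq:old} give $\|z\|^2\le\rho\,\E[\xi'(A^\top z)^2]$, as required.

Suppose instead that $w_k=0$ for some $k\in P$. Put $c=c^k$ and $\theta_j=c_j/y_j$ for $j\in P$. We have $c\ne0$, because $A^\top c=-A^\top z\ne0$. The vector $c-\theta_jy$ is supported in $P\setminus\{j\}$, and $A^\top(z+c-\theta_jy)=-\theta_jv$. By uniqueness,
\[
c^j=c-\theta_jy,\qquad w_j=-\theta_jv .
\]
Equation \eqref{eq:avg} now reads
\begin{equation}\label{eq:cnorm}
\rho\,\E\bigl[\xi'(A^\top z)^2\bigr]=\sum_{j\in P}\pi_j\theta_j^2\|y\|^2=\|c\|^2 .
\end{equation}
Choose $j$ so that $|\theta_j|$ is smallest among the nonzero values. Then $w_j\ne0$, and \eqref{eq:old} becomes $\|z\|^2+\|c-\theta_jy\|^2\le\theta_j^2\|y\|^2$. By the choice of $j$, we have $\theta_j\theta_i\le\theta_i^2$ for all $i\in P$. Expanding the square,
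\[
\|z\|^2+\|c\|^2\le2\theta_j\langle c,y\rangle=2\sum_{i\in P}\theta_j\theta_iy_i^2\le2\sum_{i\in P}\theta_i^2y_i^2=2\|c\|^2 .
\]
So $\|z\|^2\le\|c\|^2$, and \eqref{eq:cnorm} completes the proof.
\end{proof}

\begin{proposition}\label{prop:key}
Let $A$ be irreducible, with $p\ge2$, rank $r$, and rows of length at most $R$. There are random vectors $x^0,x^1\in S$ and random bases $F^0,F^1$ such that
\begin{enumerate}[(a)]
\item $\sum_{\nu=0,1}\E\|A_{F^\nu}x^\nu\|^2\le2$;
\item $\sum_{\nu=0,1}\E\langle a_i,x^\nu\rangle^2\ge1$ for every $i\in[p]$;
\item $\sum_{\nu=0,1}\E\|x^\nu\|^2\ge r^2/((2r-1)R^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Steps 1--3 construct a single random vector $x$ with the second moments needed for (b) and (c). Step 4 writes it as a sum of two uncorrelated parts, each of which is small on a basis.

\underline{Step 1} (the starting row). The rows are linearly dependent, since otherwise every partition would be a splitting. Take a nonzero $u$ of minimal support with $A^\top u=0$, and let $i_0$ index a nonzero entry of least absolute value. There are no zero rows, so $u$ has at least two nonzero entries. The vector $y=e_{i_0}-u/u_{i_0}$ thus satisfies $A^\top y=a_{i_0}$ and $\|y\|^2\ge1$. It is an ear of $U_0=\{i_0\}$, because a vector of $N_{U_0}$ with smaller support would give a dependence with smaller support than $u$.

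Let $L$ be the maximum of $\|y\|^2$ over ears of $U_0$ with $A^\top y=a_{i_0}$, and let $y^1$ attain it. Then $L\ge1$. Define the nonrandom functional $\xi_0$ on $S_{U_0}$ by $\xi_0(a_{i_0})=\sqrt L$. It is $1$-admissible for $U_0$, with equality at $y^1$.

\underline{Step 2} (greedy extension). Suppose that $U_{k-1}\ne[p]$ and that $\xi_{k-1}$ is $1$-admissible for $U_{k-1}$. Let $\rho_k$ be the least $\rho$ for which it is $\rho$-admissible. By Lemma \ref{lem:ears}, $0<\rho_k\le1$, and equality in \eqref{eq:adm} holds at some attached ear $y^k$. For $k=1$ we have $\rho_1=1$, and we use the ear from Step 1. Let $P_k=\supp(y^k)$. Draw $J_k\in P_k$ as in Lemma \ref{lem:greedy}, independently of $J_1,\dots,J_{k-1}$, and set
\[
U_k=U_{k-1}\cup P_k,\qquad\xi_k=\mathcal E_{J_k}\xi_{k-1}.
\]
By Lemma \ref{lem:greedy}(ii), $\xi_k$ is $1$-admissible for $U_k$. So the construction continues until $U_m=[p]$ for some $m$. The ears are not random, since $y^k$ depends only on the distribution of $\xi_{k-1}$.

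Let $x\in S$ represent $\xi_m$, so that $\xi_m(a)=\langle a,x\rangle$, and let $X=\E[xx^\top]$. We have $\langle a_{i_0},x\rangle^2=L\ge1$. By Lemma \ref{lem:greedy}(i), the vector $A_{P_k}x$ has second-moment matrix $\rho_k^{-1}I\succeq I$. Hence
\begin{equation}\label{eq:diag}
a_i^\top Xa_i\ge1\qquad\text{for all }i\in[p].
\end{equation}

\underline{Step 3} (the trace of $X$). Let $H_k$ be the orthogonal complement of $y^k$ in $\R^{P_k}$, and let $\Pi_k$ be the orthogonal projection onto it. Define the linear map
\[
\Gamma:S\to\R\oplus H_1\oplus\dots\oplus H_m,\qquad
\Gamma w=\bigl(\langle a_{i_0},w\rangle,\ \Pi_1A_{P_1}w,\ \dots,\ \Pi_mA_{P_m}w\bigr).
\]
By Lemma \ref{lem:ears}(ii), the target has dimension $1+\sum_k(|P_k|-1)=r$. By \eqref{eq:jump},
\begin{equation}\label{eq:mean}
\E[A_{P_k}x\mid J_1,\dots,J_{k-1}]=\frac{\xi_{k-1}(A^\top y^k)}{\|y^k\|^2}\,y^k ,
\end{equation}
and $\Pi_k$ maps this vector to zero. The earlier components of $\Gamma x$ are functions of $J_1,\dots,J_{k-1}$. So the second-moment matrix of $\Gamma x$ is block diagonal, with blocks $L,\rho_1^{-1}I,\dots,\rho_m^{-1}I$. Thus $\Gamma X\Gamma^\top\succeq I$. It follows that $\Gamma$ is invertible and that $X\succeq(\Gamma^\top\Gamma)^{-1}$ on $S$.

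If $|P_k|=1$ then $\Pi_k=0$, and otherwise $|P_k|\le2(|P_k|-1)$. Therefore
\[
\tr(\Gamma^\top\Gamma)\le R^2\Bigl(1+2\sum_k(|P_k|-1)\Bigr)=(2r-1)R^2 .
\]
By Cauchy--Schwarz applied to the eigenvalues of $\Gamma^\top\Gamma$,
\begin{equation}\label{eq:trace}
\tr X\ge\frac{r^2}{\tr(\Gamma^\top\Gamma)}\ge\frac{r^2}{(2r-1)R^2}.
\end{equation}

\underline{Step 4} (splitting the first ear). Write $y=y^1$. On $S_{U_1}$, let $\psi^0=\E\xi_1$ and $\psi^1=\xi_1-\psi^0$. We have $\psi^0(a_{i_0})=\sqrt L$, and \eqref{eq:mean} gives $\psi^0(a_i)=y_i/\sqrt L$ for $i\in P_1$. Hence $\psi^1(a_{i_0})=0$, and $\psi^1(a_i)=-y_i/\sqrt L$ for $i\in P_1\setminus\{J_1\}$.

Let $x^\nu\in S$ represent $\mathcal E_{J_m}\cdots\mathcal E_{J_2}\psi^\nu$, where the product is the identity if $m=1$. By linearity, $x=x^0+x^1$. Given $J_2,\dots,J_m$, the vector $x^0$ is constant and $x^1$ has mean zero. Therefore
\[
X=\E[x^0(x^0)^\top]+\E[x^1(x^1)^\top],
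\]
and (b) and (c) follow from \eqref{eq:diag} and \eqref{eq:trace}.

Both $x^0$ and $x^1$ are orthogonal to the rows in $Z=\bigcup_{k\ge2}(P_k\setminus\{J_k\})$. Set
\[
F^0=P_1\cup Z,\qquad F^1=\{i_0\}\cup(P_1\setminus\{J_1\})\cup Z .
\]
The set $F^1$ is a basis by Lemma \ref{lem:ears}(ii). So is $F^0$, because it has the same size and its span contains $a_{i_0}=A^\top y$. Finally,
\[
\|A_{F^0}x^0\|^2=\sum_{i\in P_1}\frac{y_i^2}{L}=1,\qquad
\|A_{F^1}x^1\|^2=\sum_{i\in P_1\setminus\{J_1\}}\frac{y_i^2}{L}\le1 .
\]
This proves (a).
\end{proof}

\begin{remark}\label{rem:LO}
Step 2 can start from any row $i_0$; the bound $L\ge1$ was used there only for that row. The vector $x/\sqrt L$ has inner product one with $a_{i_0}$ and is orthogonal to $r-1$ independent rows. Let $W$ be the maximum of $\sum_{i\ne i_0}\langle a_i,w\rangle^2$ over all $w\in S$ with these two properties. Summing \eqref{eq:diag} over $i\ne i_0$ gives
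\[
LW\ge p-1 .
\]
If $A$ is totally unimodular, then $L+1$ and $W+1$ are the largest sizes of a circuit and of a cocircuit containing $i_0$. In that case the inequality is the bound of \citet{LO} for a specified element, which they prove for all connected matroids. For general real matrices, ours replaces cardinalities by squared Euclidean norms.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Bai et al.(2026)]{BPSSTT}
Bai, Y., Ponomarev, K., Santos, A., Shaikh, A.~M., Tabord-Meehan, M., and Torgovitsky, A. (2026). Inference for linear systems with unknown coefficients. arXiv:2604.24904.

\bibitem[Bonifas et al.(2014)]{BDEHN}
Bonifas, N., Di Summa, M., Eisenbrand, F., H\"ahnle, N., and Niemeier, M. (2014). On sub-determinants and the diameter of polyhedra. \emph{Discrete \& Computational Geometry}, 52:102--115.

\bibitem[Budanova and Mbakop(2026)]{BM}
Budanova, S. and Mbakop, E.~D. (2026). Inference on linear programs via feasibility testing. arXiv:2610.25453.

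\bibitem[Dadush et al.(2025)]{DEPRS}
Dadush, D., Eisenbrand, F., Pinchasi, R., Rothvoss, T., and Singer, N. (2025). Excluding a line minor via design matrices and column number bounds for the circuit imbalance measure. arXiv:2510.20301.

\bibitem[Dadush and H\"ahnle(2016)]{DH}
Dadush, D. and H\"ahnle, N. (2016). On the shadow simplex method for curved polyhedra. \emph{Discrete \& Computational Geometry}, 56:882--909.

\bibitem[Dadush et al.(2020)]{DHNV}
Dadush, D., Huiberts, S., Natura, B., and V\'egh, L.~A. (2020). A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix. In \emph{Proceedings of the 52nd ACM Symposium on Theory of Computing}.

\bibitem[Dikin(1974)]{Dikin}
Dikin, I.~I. (1974). On the speed of an iterative process. \emph{Upravlyaemye Sistemy}, 12:54--60.

\bibitem[Fiedler(1973)]{Fiedler}
Fiedler, M. (1973). Algebraic connectivity of graphs. \emph{Czechoslovak Mathematical Journal}, 23:298--305.

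\bibitem[Goff and Mbakop(2025)]{GM}
Goff, L. and Mbakop, E.~D. (2025). Testing the solvability of systems of linear inequalities. arXiv:2506.06776.

\bibitem[Goreinov et al.(1997)]{GTZ}
Goreinov, S.~A., Tyrtyshnikov, E.~E., and Zamarashkin, N.~L. (1997). A theory of pseudoskeleton approximations. \emph{Linear Algebra and its Applications}, 261:1--21.

\bibitem[Hoffman(1952)]{Hoffman}
Hoffman, A.~J. (1952). On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards}, 49:263--265.

\bibitem[Kroeker and Lund(2026)]{KL}
Kroeker, M.~E. and Lund, B. (2026). Ordinary lines, point degrees, and matroid density. arXiv:2610.21415.

\bibitem[Lemos and Oxley(2001)]{LO}
Lemos, M. and Oxley, J. (2001). A sharp bound on the size of a connected matroid. \emph{Transactions of the American Mathematical Society}, 353:4039--4056.

\bibitem[Mogstad et al.(2018)]{MST}
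Mogstad, M., Santos, A., and Torgovitsky, A. (2018). Using instrumental variables for inference about policy relevant treatment parameters. \emph{Econometrica}, 86:1589--1619.

\bibitem[Nesterenko(2025)]{Nesterenko}
Nesterenko, Y. (2025). About subspaces the most deviating from the coordinate ones. arXiv:2511.02387.

\bibitem[Pe\~na et al.(2021)]{PVZ}
Pe\~na, J., Vera, J.~C., and Zuluaga, L.~F. (2021). New characterizations of Hoffman constants for systems of linear constraints. \emph{Mathematical Programming}, 187:79--109.

\bibitem[Pribytkova et al.(2026)]{PGTM}
Pribytkova, E., Gribanov, D., Taletskii, D., and Moiseev, S. (2026). On the column number of Delta-modular matrices: an $O(m^2\Delta)$ bound via the shifted Heller constant. arXiv:2608.06215.

\bibitem[Stewart(1989)]{Stewart}
Stewart, G.~W. (1989). On scaled projections and pseudoinverses. \emph{Linear Algebra and its Applications}, 112:189--193.

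\bibitem[Todd(1990)]{Todd}
Todd, M.~J. (1990). A Dantzig--Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. \emph{Operations Research}, 38:1006--1018.

\bibitem[Vavasis and Ye(1996)]{VY}
Vavasis, S.~A. and Ye, Y. (1996). A primal-dual interior point method whose running time depends only on the constraint matrix. \emph{Mathematical Programming}, 74:79--120.

\bibitem[Whitney(1932)]{Whitney}
Whitney, H. (1932). Non-separable and planar graphs. \emph{Transactions of the American Mathematical Society}, 34:339--362.

\end{thebibliography}
\end{document}
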